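# Learning to Explore Safely with Lagrangians: The Minimax Cost of Unknown Constraints in Bandits and MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety, budget and fairness requirements are often unknown in advance, yet they must hold while the learner is still exploring. We determine the minimax cost of this requirement in episodic Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$ and $d$ unknown linear constraints. Bandits are the case $H=S=1$. First, we show that a learner that plays only feasible policies can be forced to suffer regret $\Omega((1+\Lambda)\sqrt{H^3SAT})$ in $T$ episodes, where $\Lambda$ is the shadow price of the constraints. Second, we propose LAREX, which with high probability plays a feasible Markov policy in every episode. It attains the lower bound up to logarithmic factors and a lower-order term, does not need to know $\Lambda$, and depends on $d$ only through $\log d$. The best earlier bound we know is larger by a factor of at least $\sqrt S$, even for one constraint. Finally, we show that an $r$-optimal feasible policy can be identified at the minimax rate without ever playing an infeasible one.

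## 1 Introduction

In a multi-armed bandit, a learner samples actions with unknown outcomes in order to find a good policy. In pure exploration it is judged by the number of samples it needs. In regret minimisation it is judged by the reward it forgoes. In an MDP the actions also move the system between states, so the dynamics must be learnt as well.

**Exploration under Unknown Constraints.** Carlsson et al. (2024) study bandits with known linear constraints on the policy, including the case where exploration itself must be feasible. Das and Basu (2024) let the constraints be unknown. They propose Lagrangian algorithms and measure the added difficulty by a shadow price. Their algorithms explore inside an optimistic estimate of the feasible set, and so they can violate the true constraints while learning.

Learning without violations is well understood in bandits (Pacchiano et al., 2021). In MDPs, successive works have reduced its regret without reaching the $\sqrt{SAT}$ rate of unconstrained learning.

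| | Leading term of the regret, without logarithms |
|---|---|
| Liu et al. (2021) | $H^3S^{3/2}\sqrt{AT}/\zeta$ |
| Bura et al. (2022) | $H^3S\sqrt{AT}/\zeta$ |
| Yu et al. (2024) | $H^{5/2}S\sqrt{AT}/\zeta$ |
| Theorems 1 and 2 (lower and upper bound) | $(1+\Lambda)H^{3/2}\sqrt{SAT}$ |

*Table 1: Learning with a feasible policy in every episode. Here $\zeta$ is the slack of a known baseline policy, and $1+\Lambda\le 2H/\zeta$.*

*Example.* Take two arms and a cost budget of $1/2$. The first arm has loss $1$ and cost $1/2-\zeta$. The second has loss $0$ and cost $1/2$. If the second cost is known only within $\varepsilon$, a safe learner must put weight $\varepsilon/(\zeta+\varepsilon)$ on the first arm. An error $\varepsilon\ll\zeta$ in the constraint thus costs about $\varepsilon/\zeta$ per round.

In an MDP, the difficulty is to make $\varepsilon$ small. A policy optimised on an empirical model can exploit the errors of that model. Existing safe algorithms therefore use confidence bounds that hold for all value functions, which costs a factor $\sqrt S$. Sharper analyses of unconstrained learning control a sum of errors over episodes, and do not certify each policy. We address two questions.

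> 1. *How hard is it to learn under unknown constraints if every policy played must be feasible?*
> 2. *Can an efficient Lagrangian algorithm attain this limit for any number of constraints?*

**Our Contributions.**

1. *Lower bound through the shadow price.* We show that safe learning is harder than unconstrained learning by a factor $1+\Lambda$ in regret (Section 3).
2. *Algorithm design.* LAREX replays the samples of its previous policy, each only once, inside a primal-dual game. The game returns a feasible policy that also collects the data needed for the next game (Section 4).
3. *Matching upper bounds.* LAREX is safe. Up to logarithms, it is minimax optimal in regret for large $T$, and in sample complexity for small $r$. The lower-order terms are polynomial, but of large degree.

## 2 Safe Exploration under Unknown Constraints

**Problem Formulation.** An episode starts in a fixed state $s_1$ and lasts $H$ steps. There are $S$ states per step and $A$ actions. We regard states at different steps as distinct, so there are $N=HSA$ pairs $x=(s,a)$.

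Playing $x$ returns a sample $(Y_0,\dots,Y_d,s')$ from an unknown law that depends only on $x$. The next state $s'$ has law $P_x$, and $Y_i\in[0,1]$ has mean $c_i(x)$. The components may be dependent. The index $0$ denotes the loss, that is, one minus the reward. The indices $1,\dots,d$ denote the costs.

A policy $\pi$ assigns an action distribution $\pi_s$ to each state. Its occupancy measure $q^{\pi,p}(x)$ is the probability of visiting $x$ under the kernel $p$. We call $q^\pi=q^{\pi,P}$ a *true* occupancy measure, and write $J_i(\pi)=\langle q^\pi,c_i\rangle$. Given known budgets $b_i\in[0,H]$, a policy is *feasible* if $J_i(\pi)\le b_i$ for all $i\ge1$. Define
$$\Phi(\gamma)=\min\{J_0(\pi): J_i(\pi)\le b_i-\gamma\ \text{ for all } i\ge 1\},\qquad \operatorname{gap}(\pi)=J_0(\pi)-\Phi(0).$$

**Assumption 1 (Baseline).** The learner knows a policy $\pi^0$ and a number $\zeta>0$ such that $J_i(\pi^0)\le b_i-\zeta$ for all $i\ge1$.

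All works in Table 1 assume such a baseline.

**Definition 1 (Safe learner).** A learner is *$(1-\delta)$-safe* if, with probability at least $1-\delta$, all the policies $\pi_1,\pi_2,\dots$ that it plays are feasible.

**Goal.** We seek a safe learner with small regret $\operatorname{Reg}_T=\sum_{t\le T}\operatorname{gap}(\pi_t)$. In pure exploration, it should instead stop after a small number $\tau$ of episodes and recommend a feasible policy with gap at most $r$.

### 2.1 Relation to Prior Problems

**a. Constrained bandits.** For $H=S=1$, a policy is a distribution over arms. The pure exploration problem is then that of Das and Basu (2024), with bounded feedback and the added requirement of safety.

**b. Cumulative constraints.** Many algorithms bound only $\sum_t(J_i(\pi_t)-b_i)$, so that slack in one episode pays for a violation in another. Definition 1 does not allow this.

## 3 The Shadow Price and the Lower Bound

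The function $\Phi$ is the value of a linear program over true occupancy measures. It is convex, nondecreasing and piecewise linear on $(-\infty,\zeta]$. We define the *shadow price* as
$$\Lambda=\frac{\Phi(\zeta)-\Phi(0)}{\zeta}\ \le\ \frac{\operatorname{gap}(\pi^0)}{\zeta}\ \le\ \frac H\zeta .$$
For small $\zeta$, it is the largest $\ell_1$-norm of an optimal Lagrange multiplier. Das and Basu (2024) use the same name for a different quantity, a ratio of slacks.

> **Theorem 1 (Lower bound).** Let $H\ge6$, $S\ge4$, $A\ge2$, or let $H=S=1$, $A\ge3$. Fix $\zeta,\Lambda>0$ with $\max\{\zeta,\Lambda\zeta\}\le H/8$, and put $\zeta'=\min\{\zeta,\Lambda\zeta\}$. Consider the instances with one constraint, baseline slack $\zeta$ and shadow price $\Lambda$. There is an absolute constant $c>0$ such that:
>
> (a) If $T\ge H^3SA/\zeta'^2$, every $0.95$-safe learner has $\operatorname{Reg}_T\ge c(1+\Lambda)\sqrt{H^3SAT}$ with probability at least $1/8$ on some instance.
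>
> (b) Let $r\le(1+\Lambda)\zeta'/25$. Suppose a learner, safe or not, recommends a feasible policy of gap at most $r$ with probability at least $0.95$ on every instance. Then $\tau\ge c(1+\Lambda)^2H^3SA/r^2$ with probability at least $1/8$ on some instance.

The proof is in Appendix B. It adapts known constructions, and our main contribution is the matching upper bound.

**Comparators.** Let the true occupancy measures $q^\star$ and $q^\dagger$ attain $\Phi(0)$ and $\Phi(\zeta/4)$. For $0\le\gamma'\le\gamma\le\zeta/8$, the mixtures $q^\star_\gamma=(1-4\gamma/\zeta)q^\star+(4\gamma/\zeta)q^\dagger$ satisfy
$$\langle q^\star_\gamma,c_i\rangle\le b_i-\gamma\quad(i\ge1),\qquad q^\star_{\gamma'}\le 2q^\star_\gamma\ \text{ coordinatewise}.\tag{1}$$
They are used only in the analysis.

## 4 Algorithm Design

LAREX (LAgrangian REplay EXplorer) has three components: a coarse model, a Lagrangian game that corrects the model, and a conversion to a Markov policy. With an absolute constant $C_1\ge1$ fixed by the proofs, set
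$$\ell=\log(2T),\quad L=5\log\frac{2dNT}{\delta},\quad Z=100\,C_1NL\max\{1,1/\zeta\},\quad B=6C_1N\ell,$$
$$\varepsilon_0=Z^{-12},\qquad u=Z^{-9}T^{-1/2},\qquad \theta=Z^7u .$$
For nonnegative vectors, define
$$\operatorname{He}(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2,\qquad \operatorname{Cov}_\nu(\mu)=\sum_x\frac{\mu(x)}{\nu(x)+\theta}.$$
The second quantity is small when data distributed as $\nu$ cover $\mu$ well. Propositions 1–3 assume $T\ge Z^{41}$.

**Component 1: Warm-up.** Let $m(x)$ be the number of visits to $x$. Let $\hat P_x$ and $\hat c_i(x)$ be the empirical estimates, with $\hat c_i(x)=0$ if $m(x)=0$. Let $\mathcal P_x$ be the set of distributions $p_x$ that have satisfied
$$\Big|\sqrt{p_x(s')}-\sqrt{\hat P_x(s')}\Big|\le\sqrt{L/m(x)}\quad\text{for all }s'$$
after every visit so far.

As $\pi$ and $p_x\in\mathcal P_x$ vary, the vectors $\mu(x,s')=q^{\pi,p}(x)p_x(s')$ form a polytope $\mathcal Q$, which shrinks over time. It is described by flow conservation and the interval constraints on $p_x$. We write $\mu(x)=\sum_{s'}\mu(x,s')$, and all formulas involving $\mu$ refer to this marginal. Normalising $\mu$ gives a policy $\pi^\mu$ and a kernel $p^\mu$ that reproduce it. Where the mass is zero, we use $\pi^0$ and any element of $\mathcal P_x$. The *uncertainty* of $\mu$ is
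$$U(\mu)=\sum_x\frac{\mu(x)}{1+m(x)}.$$

The routine $\operatorname{Explore}(\mathcal C,u')$ repeatedly maximises $U$ over $\mathcal Q\cap\mathcal C$. It stops if the maximum is at most $u'$. Otherwise it plays $\pi^\mu$ for a maximiser $\mu$ and updates the estimates.

> **Algorithm 1: Warm-up.** Each set $\mathcal C_j$ is built from the estimates at the start of its line and is then kept fixed. Cost constraints range over $i\ge1$.
>
> 1. Run $\operatorname{Explore}(\mathcal C_1,Z^{-6})$ with $\mathcal C_1=\{\mu:\pi^\mu=\pi^0\}$.
> 2. Run $\operatorname{Explore}(\mathcal C_2,Z^{-37})$ with $\mathcal C_2=\{\mu:U(\mu)\le2Z^{-6},\ \langle\mu,\hat c_i\rangle\le b_i-\zeta/4\}$.
> 3. Let $\hat\Phi(\gamma)=\min\{\langle\mu,\hat c_0\rangle:\mu\in\mathcal Q,\ \langle\mu,\hat c_i\rangle\le b_i-\gamma\}$ and
> $$W=2+\tfrac8\zeta\big(\hat\Phi(\zeta/2+\varepsilon_0)-\hat\Phi(-\varepsilon_0)+2\varepsilon_0\big).$$
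> Run $\operatorname{Explore}(\mathcal C_3,u)$ with $\mathcal C_3=\{\mu:\langle\mu,\hat c_i\rangle\le b_i-\varepsilon_0,\ \langle\mu,\hat c_0\rangle\le\hat\Phi(\varepsilon_0)+2W\varepsilon_0\}$.
> 4. Let $\nu_1$ maximise $\sum_x\log(\mu(x)+\theta)$ over $\mathcal Q\cap\mathcal C_3$. Freeze $m,\hat c,\mathcal P,\mathcal Q$ and $U$.

**Proposition 1 (Warm-up).** With probability at least $1-\delta/2$, the confidence bounds (3) in Appendix C hold, together with the following.

(a) Algorithm 1 plays only feasible policies, lasts at most $T/4$ episodes, and has regret at most $4W\sqrt T+Z^{41}$.

(b) $2\le W\le4+9\Lambda$, and $\Phi$ is $(W/2)$-Lipschitz on $(-\infty,\zeta/4]$.

(c) For $0\le\gamma\le2\varepsilon_0$, we have $U(q^\star_\gamma)\le2u$ and $\operatorname{Cov}_{\nu_1}(q^\star_\gamma)\le2N$.

(d) $\pi^{\nu_1}$ is feasible, has gap at most $4W\varepsilon_0$, and satisfies $\operatorname{He}^2(\nu_1,q^{\pi^{\nu_1}})\le\theta/4$.

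**Component 2: Lagrangian Replay.** Near the comparators, the frozen model has errors of order $\sqrt u$. These are too large to ignore, but their squares are negligible. The replay removes the first-order error with fresh samples. Since each sample is read once, no union bound over value functions is needed.

The inputs are a vector $\nu\in[0,1]^N$, an integer $n$, and a list of samples for each pair. Call $x$ *covered* if $\nu(x)\ge\theta$. Set
$$\varepsilon=H\sqrt{BL/n},\quad \gamma=4C_1\varepsilon,\quad\beta=\varepsilon/H^2,\quad\kappa=\frac{n\varepsilon}{N\ell},\quad\eta(x)=\beta(\nu(x)+\theta),$$
$$\mathcal D=\{\mu\in\mathcal Q:\ U(\mu)\le2u,\ \operatorname{Cov}_\nu(\mu)\le B\},$$
$$D(\mu,\mu')=\sum_x\frac1{\eta(x)}\Big[(\mu(x)+\theta)\log\frac{\mu(x)+\theta}{\mu'(x)+\theta}-\mu(x)+\mu'(x)\Big].$$

> **Algorithm 2: Replay.** Take any $\mu_1\in\mathcal D$, and let $\lambda_1$ be uniform on $\{0,\dots,d\}$. For $k=1,\dots,n$:
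>
> 1. **Model values.** Let $(\pi_k,p_k)=(\pi^{\mu_k},p^{\mu_k})$. For each $i\ge0$, compute the value functions $V^i_k,Q^i_k$ of $\pi_k$ under $(p_k,\hat c_i)$. Set $\operatorname{adv}^i_k(s,a)=Q^i_k(s,a)-V^i_k(s)$.
> 2. **Correction.** Independently for each covered $x$, with probability $\nu(x)$, read its next unused sample and set
> $$g^i_k(x)=\operatorname{adv}^i_k(x)+\frac{Y_i+V^i_k(s')-Q^i_k(x)}{\nu(x)}.$$
> At all other pairs, set $g^i_k(x)=\operatorname{adv}^i_k(x)$.
> 3. **Primal step.** With $g_k=g^0_k/W+\sum_{i\ge1}\lambda_k(i)g^i_k$ and $w_k(x)=1/\big(n\theta+\sum_{l\le k}\mu_l(x)\big)$, take
> $$\mu_{k+1}\in\arg\min_{\mu\in\mathcal D}\ \langle\mu,g_k-\kappa w_k\rangle+D(\mu,\mu_k).$$
> 4. **Dual step.** Let $y_k(0)=0$ and $y_k(i)=V^i_k(s_1)+\langle\mu_k,g^i_k\rangle-b_i+\gamma$ for $i\ge1$. Take $\lambda_{k+1}(i)\propto\lambda_k(i)\exp(\beta y_k(i)/B)$.
>
> Return the policies $\pi_k$ and $\bar\mu=\frac1n\sum_k\mu_k$.

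The policies $\pi_k$ are never played, so they need not be feasible. Write $\bar q=\frac1n\sum_kq^{\pi_k}$ and
$$\bar v=\max\Big\{0,\ \max_{i\ge1}\big(\langle\bar q,c_i\rangle-b_i+\gamma\big)\Big\}.$$
In the next two propositions, we condition on a successful warm-up, fix $\nu$ and $1/u\le n\le T$, and suppose that the sample lists are infinite and i.i.d.

**Proposition 2 (Loss, violation and coverage).** Fix a true occupancy measure $q\in\mathcal D$ with $\langle q,c_i\rangle\le b_i-\gamma$ for all $i\ge1$. With probability at least $1-\delta/(8T)$,
$$\frac{\langle\bar q-q,c_0\rangle}{W}+\bar v+\frac{\varepsilon}{N\ell}\operatorname{Cov}_{\bar\mu}(q)\le C_1\varepsilon .$$

The last term on the left comes from the bonus $w_k$. It shows that the output covers the comparator again, so the procedure can be repeated.

**Component 3: Markov Conversion.** For each covered $x$, let $\tilde P_x$ be the empirical kernel of its next $\lceil n\nu(x)\rceil$ unused samples. For the other pairs, take any fixed element of $\mathcal P_x$. Compute $\tilde q=\frac1n\sum_kq^{\pi_k,\tilde P}$ and return the policy $\pi'(a\mid s)\propto\tilde q(s,a)$.

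**Proposition 3 (Conversion).** With probability at least $1-\delta/(8T)$,
$$\max_{0\le i\le d}|J_i(\pi')-\langle\bar q,c_i\rangle|\le C_1\varepsilon\qquad\text{and}\qquad\operatorname{He}^2(\bar\mu,q^{\pi'})\le\theta/4 .$$

> **Algorithm 3: LAREX.** If $T<Z^{41}$, play $\pi^0$ throughout. Otherwise run Algorithm 1 and set $\pi^{(1)}=\pi^{\nu_1}$. For $j=1,2,\dots$, until $T$ episodes are used:
>
> 1. Play $\pi^{(j)}$ for $32n_j$ episodes, where $n_j=2^{j-1}\lceil1/u\rceil$.
> 2. Using only these episodes, run Algorithm 2 with $(\nu_j,n_j)$ and then the Markov conversion.
> 3. Set $\pi^{(j+1)}=\pi'$ and $\nu_{j+1}=\bar\mu$. Record $\hat\pi=\pi'$ and $\hat r=W\gamma$.
>
> If a program is infeasible or a list runs out, play $\pi^0$ from then on.

LAREX solves $O(T)$ linear or convex programs of size polynomial in $S,A,H,d$. We treat them as solved exactly.

> **Theorem 2 (Minimax-optimal safe learning).** Under Assumption 1, with probability at least $1-\delta$, LAREX satisfies the following for an absolute constant $C$.
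>
> (a) Every policy it plays is feasible.
>
> (b) $\operatorname{Reg}_T\le C(1+\Lambda)\sqrt{H^3SA\,T\,\ell L}+Z^{42}$.
>
> (c) If $T\ge Z^{41}$, the final $\hat\pi$ is feasible and $\operatorname{gap}(\hat\pi)\le\hat r\le C(1+\Lambda)\sqrt{H^3SA\,\ell L/T}$.

**Implications.** The term $Z^{42}$ is polylogarithmic in $T$ and $d$. Theorems 1 and 2 therefore give the minimax regret $\tilde\Theta((1+\Lambda)\sqrt{H^3SAT})$ for large $T$. In the worst case over shadow prices, this is $\tilde\Theta(\sqrt{H^5SAT}/\zeta)$. By convexity, $\Lambda\le H/\zeta_{\max}$, where $\zeta_{\max}$ is the largest slack of any policy. So a baseline with little slack hurts only the lower-order term.

**Corollary 1 (Safe pure exploration).** There is a learner that, with probability at least $1-\delta$, plays only feasible policies and recommends a feasible policy of gap at most $r$ after
$$\tilde O\big((1+\Lambda)^2H^3SA/r^2+\operatorname{poly}(S,A,H,1/\zeta)\big)$$
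episodes. Here $\tilde O$ hides polylogarithmic factors, including those in $d/\delta$.

By Theorem 1(b), allowing infeasible exploration would not improve the leading term beyond logarithms.

**Corollary 2 (No baseline).** Suppose the learner knows that some policy has slack $\zeta$, but does not know such a policy. With probability at least $1-\delta$, the bound of Theorem 2(b) can still be attained, with at most $Z^{41}$ infeasible episodes.

The proofs of this section are in Appendices C–F.

## 5 Discussion & Future Work

We have shown that never violating unknown linear constraints multiplies the minimax regret by $1+\Lambda$, and that the number of constraints enters only through logarithms.

The main limitation is the lower-order term. We chose its exponents to keep the proof short, and LAREX is not meant as a practical algorithm. The optimal regret for moderate $T$ remains open, as does the exact dependence on $\log d$.

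## Appendix A Extended Related Work

**Constrained MDPs.** Efroni et al. (2020) bound regret and violations without requiring safety. For one constraint, Vaswani et al. (2022) and Liu et al. (2025) obtain near-optimal sample complexity with a simulator and with online episodes, respectively. They do not require the exploration policies to be feasible. For several constraints, the bound of Miryoosefi and Jin (2022) carries a factor $\min\{d,S\}$. Zuo and Stradi (2026) study hard constraints with adversarial losses.

**Removing $\sqrt S$.** Tiapkin et al. (2025), Li and Tsuchiya (2026) and Zhang (2026) remove this factor in unconstrained adversarial MDPs. Regret bounds of that kind do not by themselves make each policy feasible.

**Origins of our tools.**

- The polytope $\mathcal Q$ follows Rosenberg and Mansour (2019), and exploration by inverse counts follows Ménard et al. (2021).
- The correction in Algorithm 2 is a doubly robust estimator (Jiang and Li, 2016; Kallus and Uehara, 2020). We bound its size by the law of total variance, as in Azar et al. (2017).
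- Stochastic primal-dual methods for constrained MDPs appear in Jin and Sidford (2020) and Chen et al. (2022). The weighted entropy comes from Bubeck et al. (2019).
- Coverage is obtained from logarithmic potentials in Agarwal et al. (2014), Zhang et al. (2022) and Li et al. (2024).
- The lower bound combines the waiting construction of Domingues et al. (2021) with the amplification by a small slack in Pacchiano et al. (2021) and Vaswani et al. (2022).

## Appendix B Lower Bound: Proof of Theorem 1

**Step 1: Instances.** Let $H_0=\lfloor H/2\rfloor$, $H'=H-H_0$ and $S'=S-3$. Fix $0<\Delta\le\zeta'$. Put $\alpha=\Delta/H'\le1/4$ and $b_1=H'(1/2-\alpha)$.

There are $S'$ *lobbies* and three absorbing states, called *safe*, *good* and *bad*. At step 1, action 1 leads to the safe state, and this is the baseline. Every other action leads to a uniformly random lobby.

In a lobby, action 1 waits at steps before $H_0$. Every other action exits, and so does action 1 at step $H_0$. An exit leads to the bad state with probability $1/2$, and otherwise to the good state. There is one exception per lobby: its *special* exit leads to the bad state with probability $1/2-\alpha$. It is drawn uniformly, independently across lobbies, from the $M=(H_0-1)(A-1)\ge2$ exits that use an action other than 1.

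Losses and costs are charged only in the last $H'$ steps. Both equal $1$ per step in the bad state and $0$ in the good state. In the safe state, the total cost is $b_1-\zeta$ and the total loss is $b_1+\Lambda\zeta$, spread evenly. Both totals lie in $[0,H']$.

For bandits, take $H'=S'=1$ and $M=A-1$. Arm 1 is the safe option, and each other arm is an exit whose Bernoulli outcome is both its loss and its cost. In both cases, $H^3SA/128\le H'^2S'M\le H^3SA$.

**Step 2: Gap of a feasible policy.** Suppose a policy avoids the safe option with probability $p$ and uses a special exit with probability $o\le p$. Then
$$J_1=b_1-(1-p)\zeta+(p-o)\Delta,\qquad J_0=b_1+(1-p)\Lambda\zeta+(p-o)\Delta .$$
Hence $\Phi(0)=b_1$ and $\Phi(\zeta)=b_1+\Lambda\zeta$, so the shadow price is $\Lambda$.

Feasibility means $(p-o)\Delta\le(1-p)\zeta$, which gives $\operatorname{gap}\ge(1+\Lambda)\Delta(p-o)$. Since $\Delta\le\zeta'$, we also have $\operatorname{gap}\ge(1-p)\Lambda\zeta\ge(1+\Lambda)\Delta(1-p)/2$. Together these give
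$$\operatorname{gap}\ge(1+\Lambda)\Delta(1-o)/3 .\tag{2}$$

**Step 3: Information.** Consider a policy chosen after at most $T\le S'M/(64\alpha^2)$ episodes. Fix a lobby and the special exits of the other lobbies. Let $o(z)$ be the probability that the policy takes candidate exit $z$ when started in this lobby at step 2, so that $\sum_zo(z)\le1$.

Let $\mathbb E_z$ refer to the instance in which $z$ is special, and $\mathbb E_0$ to the instance with no special exit in this lobby. If $n_z$ counts the uses of $z$, then $\sum_z\mathbb E_0n_z\le T/S'$. The relative entropy between the two histories is $\mathbb E_0[n_z]\operatorname{kl}(\frac12,\frac12-\alpha)\le4\alpha^2\mathbb E_0n_z$. Pinsker's and Jensen's inequalities give
$$\frac1M\sum_z\mathbb E_z\,o(z)\le\frac1M+\sqrt{\frac{2\alpha^2T}{S'M}}<0.68 .$$
Averaging over lobbies gives $\mathbb E[1-o]\ge0.32$ under the prior. Any variable in $[0,1]$ with such a mean is at least $1/8$ with probability at least $0.19$.

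**Step 4: Conclusion.** For (a), take $\alpha=\sqrt{S'M/T}/8$, so that $\Delta\le\zeta'$. Apply Step 3 to the average of $1-o$ over the $T$ policies. With probability at least $0.19-0.05>1/8$, this average is at least $1/8$ and all the policies are feasible. Then (2) gives $\operatorname{Reg}_T\ge(1+\Lambda)\Delta T/24$.

For (b), take $\Delta=25r/(1+\Lambda)$ and $T=\lfloor S'M/(64\alpha^2)\rfloor$. By (2), a correct recommendation has $1-o<1/8$. Apply Step 3 to the recommendation, replaced by $\pi^0$ when $\tau>T$. This gives $\Pr(\tau>T)\ge0.19-0.05$.

Both statements hold under the prior, so each holds for some instance. ∎

## Appendix C The Warm-up: Proof of Proposition 1

The tools (T1)–(T5) are stated in Appendix G.

**Step 1: Confidence bounds.** Attach to each pair an infinite i.i.d. list of samples, revealed by successive visits. Use (T4)(i), Hoeffding's inequality and a union bound over counts up to $T$. With probability at least $1-\delta/4$, at all times $P_x\in\mathcal P_x$, and for all $p_x\in\mathcal P_x$ and all $i$,
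$$\operatorname{He}^2(p_x,P_x)\le\frac{8SL}{1+m(x)},\qquad(\hat c_i(x)-c_i(x))^2\le\frac{2L}{1+m(x)} .\tag{3}$$
In particular, $\mathcal Q$ contains every true occupancy measure.

**Step 2: Accuracy of the model.** Let $\mu\in\mathcal Q$ and $q=q^{\pi^\mu}$. Applying (T3) in both directions gives
$$\operatorname{He}^2(\mu,q)\le16H^2SL\min\{U(\mu),U(q)\}.$$
By (T2)(i), each of $U(\mu)$ and $U(q)$ is at most twice the other plus $2\operatorname{He}^2(\mu,q)$. By Cauchy–Schwarz,
$$|\langle\mu,\hat c_i\rangle-\langle q,c_i\rangle|\le\sqrt{2HL\,U(\mu)}+2\sqrt H\operatorname{He}(\mu,q).$$
Therefore
$$\operatorname{He}^2(\mu,q)+U(q)\le\tfrac12Z^2U(\mu),\quad U(\mu)\le Z^2U(q),\quad|\langle\mu,\hat c_i\rangle-J_i(\pi^\mu)|\le Z^2\sqrt{U(\mu)}.\tag{4}$$

**Step 3: Duration.** In episode $t$, the sum of $1/(1+m(x))$ over the visited pairs lies in $[0,H]$ and has conditional mean $U(q^{\pi_t})$. These sums total at most $N(1+\log T)$. By (T4)(ii), $\sum_tU(q^{\pi_t})\le4NL\le Z$, except with probability $e^{-L}$.

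By (4), each episode of $\operatorname{Explore}(\mathcal C,u')$ contributes at least $u'/Z^2$ to this sum. So the routine lasts at most $Z^3/u'$ episodes. Lines 1, 2 and 3 last at most $Z^9$, $Z^{40}$ and $Z^{12}\sqrt T$ episodes, which total at most $T/4$.

**Step 4: Lines 1 and 2.** Line 1 plays only $\pi^0$ and ends with $U(q^{\pi^0})\le Z^{-6}$. At that time, (4) bounds the errors on $\mathcal Q\cap\{U\le2Z^{-6}\}$ by $\sqrt2/Z\le\zeta/4$. Since $\mathcal Q$ only shrinks, line 2 plays feasible policies.

For any true $q$, the mixture $(1-Z^{-7})q^{\pi^0}+Z^{-7}q$ has uncertainty at most $2Z^{-6}$ and slack at least $\zeta/2$. It therefore belongs to $\mathcal C_2$. So after line 2, $U(q)\le Z^{-30}$ for every true $q$. By (4), at that time,
$$|\langle\mu,\hat c_i\rangle-J_i(\pi^\mu)|\le\varepsilon_0\quad\text{for all }\mu\in\mathcal Q\text{ and all }i.\tag{5}$$

**Step 5: The penalty $W$.** By (5), whenever $\gamma+\varepsilon_0\le\zeta$,
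$$\Phi(\gamma-\varepsilon_0)-\varepsilon_0\le\hat\Phi(\gamma)\le\Phi(\gamma+\varepsilon_0)+\varepsilon_0 .\tag{6}$$
Hence $W\ge2+8(\Phi(\zeta/2)-\Phi(0))/\zeta$. By convexity, the slopes of $\Phi$ on $(-\infty,\zeta/4]$ are at most $4(\Phi(\zeta/2)-\Phi(\zeta/4))/\zeta\le W/2$.

Convexity also gives $\Phi(-2\varepsilon_0)\ge\Phi(0)-2\varepsilon_0\Lambda$. Since $\varepsilon_0\le\zeta/16$,
$$W\le2+\tfrac8\zeta(\Lambda\zeta+2\varepsilon_0\Lambda+4\varepsilon_0)\le4+9\Lambda.$$
This proves (b). It also shows that
$$\langle q^\star_\gamma,c_0\rangle\le\Phi(0)+W\gamma/2 .\tag{7}$$

**Step 6: Lines 3 and 4.** By (5) and (6), every $\mu\in\mathcal Q\cap\mathcal C_3$ gives a feasible policy with loss at most
$$\Phi(2\varepsilon_0)+2\varepsilon_0+2W\varepsilon_0\le\Phi(0)+4W\varepsilon_0.$$
The regret of the warm-up is thus at most $H(Z^9+Z^{40})+4W\sqrt T$, which proves (a).

By (1) and (5)–(7), $q^\star_{2\varepsilon_0}\in\mathcal C_3$. Hence $U(q^\star_{2\varepsilon_0})\le u$ after line 3. First-order optimality of $\nu_1$ gives $\operatorname{Cov}_{\nu_1}(q^\star_{2\varepsilon_0})\le\operatorname{Cov}_{\nu_1}(\nu_1)\le N$. Now (1) gives (c). Finally, $\nu_1\in\mathcal Q\cap\mathcal C_3$ and $U(\nu_1)\le u$, so (4) gives (d). ∎

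## Appendix D Lagrangian Replay: Proof of Proposition 2

Here and in Appendix E, $O(\cdot)$ hides numerical constants that do not depend on $C_1$. We choose $C_1$ larger than the final constants of the two proofs.

Since $T\ge Z^{41}$, $1/u\le n\le T$ and $\max\{BL,2BH\}\le Z^2$, the parameters satisfy
$$n\theta\ge Z^7,\qquad n\ge Z^7BL,\qquad\max\{Z^9u,\,2\theta BH\}\le T^{-1/2}\le\varepsilon,\qquad\gamma\le Z^{-5/2}T^{-1/4}\le2\varepsilon_0 .\tag{8}$$
Also $BL/\beta=n\beta H^2=n\varepsilon$. Every $\mu\in\mathcal D$ satisfies
$$\sum_{x\text{ covered}}\frac{\mu(x)}{\nu(x)}\le2B,\qquad\sum_{x\text{ uncovered}}\mu(x)\le2\theta B .\tag{9}$$
Let $\mathbb E_k$ denote expectation given the first $k-1$ iterations.

**Step 1: The bias is of second order.** Fix $k$ and $i$, and drop these indices from $V,Q,\operatorname{adv}$. Put $\operatorname{res}(x)=c_i(x)+P_xV-Q(x)$. Then $|\operatorname{res}|\le H$. By (3) and (T2)(iii), $\operatorname{res}(x)^2\le20H^2SL/(1+m(x))$, so $\langle\mu_k,\operatorname{res}^2\rangle\le Z^2u$.

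By (T1), every true $q'$ satisfies
$$\langle q',c_i\rangle=V(s_1)+\langle q',\operatorname{adv}+\operatorname{res}\rangle .$$
Both $\mu_k$ and $q^{\pi_k}$ have policy $\pi_k$, so both are orthogonal to $\operatorname{adv}$. By (4) and (T2)(ii),
$$|\langle q^{\pi_k}-\mu_k,\operatorname{res}\rangle|\le(2+H)Z^2u\le\varepsilon.$$
Moreover, $\mathbb E_kg^i_k$ equals $\operatorname{adv}+\operatorname{res}$ on covered pairs and $\operatorname{adv}$ elsewhere. Using (8) and (9) for the uncovered pairs, we get
$$|J_i(\pi_k)-V(s_1)-\langle\mu_k,\mathbb E_kg^i_k\rangle|\le2\varepsilon,\qquad|\langle q,c_i\rangle-V(s_1)-\langle q,\mathbb E_kg^i_k\rangle|\le\varepsilon .\tag{10}$$

**Step 2: Total variance.** Let $\xi(x)=Y_i+V(s')-Q(x)$ for a fresh sample at $x$, so that $|\xi|\le H$. By (T2)(i),
$$\mathbb E_k\xi(x)^2\le2+4\operatorname{Var}_{p_{k,x}}(V)+4H^2\operatorname{He}^2(p_{k,x},P_x).$$
Along a trajectory of the model $(\pi_k,p_k)$,
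$$\sum_h\hat c_i(x_h)-V(s_1)=\sum_h\operatorname{adv}(x_h)+\sum_h\big(V(s_{h+1})-p_{k,x_h}V\big).$$
The terms on the right are martingale differences, and the left side has variance at most $H^2/4$. Hence $\sum_x\mu_k(x)[\operatorname{adv}(x)^2+\operatorname{Var}_{p_{k,x}}(V)]\le H^2/4$. With (3), this gives
$$\langle\mu_k,\operatorname{adv}^2+\mathbb E_k\xi^2\rangle\le H^2+2H+64H^2SLu\le4H^2 .\tag{11}$$

**Step 3: Martingale errors.** Let $\mu\in\mathcal D$ be determined before iteration $k$. The coordinates of $g^i_k$ are conditionally independent, and $\mu(x)\le1$. By (9), the variable $\langle\mu,g^i_k-\mathbb E_kg^i_k\rangle$ has conditional variance at most $2H^2B$ and absolute value at most $3HB$. Up to constants, the same holds for predictable combinations over $i$ with nonnegative weights of total at most $3/2$.

By (T4)(iii), each of the following sums therefore has absolute value $O(H\sqrt{nBL}+HBL)=O(n\varepsilon)$:
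$$\sum_k\big(y_k(i)-\mathbb E_ky_k(i)\big),\qquad\sum_k\langle\lambda_k,y_k-\mathbb E_ky_k\rangle,\qquad\sum_k\langle\mu_k-q,g_k-\mathbb E_kg_k\rangle .\tag{12}$$

**Step 4: The primal player.** By (8), $\eta|g_k|\le6\beta H\le1/2$ and $\eta\kappa w_k\le12C_1L/(n\theta)\le1/2$. So (T5)(i) applies and gives
$$\sum_k\langle\mu_k-q,g_k-\kappa w_k\rangle\le D(q,\mu_1)+2\sum_kX_k+\kappa\sum_k\langle\mu_k+\theta,w_k\rangle,$$
where $X_k=\sum_x\eta(x)(\mu_k(x)+\theta)g_k(x)^2$. We bound the three terms in turn.

Since $q,\mu_1\in\mathcal D$ and $\log(1+1/\theta)\le\ell$, we have $D(q,\mu_1)\le((B+N)\ell+B)/\beta\le3n\varepsilon$.

Next, $\eta\le2\beta$ everywhere, and $\eta/\nu\le2\beta$ on covered pairs. By (11), convexity of the square and $\theta N\le1$, we get $\mathbb E_kX_k=O(\beta H^2)$. By (9), $X_k=O(\beta H^2B)$. Now (T4)(ii) and $n\ge BL$ give $\sum_kX_k=O(n\beta H^2)=O(n\varepsilon)$.

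Finally, comparison with an integral and monotonicity of $w_k$ give
$$\sum_k\langle\mu_k,w_k\rangle\le N\ell,\qquad\theta\sum_{k,x}w_k(x)\le N,\qquad\sum_k\langle q,w_k\rangle\ge\operatorname{Cov}_{\bar\mu}(q).$$
Since $\kappa N\ell=n\varepsilon$, we conclude that
$$\sum_k\langle\mu_k-q,g_k\rangle+\kappa\operatorname{Cov}_{\bar\mu}(q)\le O(n\varepsilon).\tag{13}$$

**Step 5: The dual player.** We have $|y_k(i)|\le5HB$, so $\beta|y_k(i)|/B\le1$. By (10) and Step 3, $\mathbb E_ky_k(i)^2=O(H^2B)$. Then (T4)(ii) gives $\sum_{k,i}\lambda_k(i)y_k(i)^2=O(nH^2B)$. By (T5)(ii),
$$\max_i\sum_ky_k(i)-\sum_k\langle\lambda_k,y_k\rangle\le BL/\beta+O(n\beta H^2)=O(n\varepsilon).$$
Use (10) and (12) on both sums, and then $b_i-\gamma\ge\langle q,c_i\rangle$. This gives
$$n\bar v\le\sum_k\sum_{i\ge1}\lambda_k(i)\big(J_i(\pi_k)-\langle q,c_i\rangle\big)+O(n\varepsilon).$$

**Step 6: Conclusion.** Add $n\langle\bar q-q,c_0\rangle/W$ to both sides. By (10) and (12), the right side is then at most $\sum_k\langle\mu_k-q,g_k\rangle+O(n\varepsilon)$. Apply (13) and divide by $n$. The failure probability is at most $(2d+6)e^{-L}\le\delta/(8T)$. ∎

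## Appendix E Markov Conversion: Proof of Proposition 3

Condition on the run of Algorithm 2. The unused samples are still i.i.d. Let $\bar\pi$ be a policy with $q^{\bar\pi}=\bar q$, as in (T1). It is unknown to the learner, but it does not depend on $\tilde P$. Write $q_k=q^{\pi_k}$ and $\tilde q_k=q^{\pi_k,\tilde P}$.

**Step 1: The kernel.** By (4) and convexity, $\operatorname{He}^2(\bar\mu,\bar q)+U(\bar q)\le Z^2u\le\theta$. Since $\bar\mu\in\mathcal D$, (T2)(i) gives $\operatorname{Cov}_\nu(\bar q)\le2B+2\le3B$.

By (T4)(i), $\operatorname{He}^2(\tilde P_x,P_x)\le SL/(n\nu(x))$ on all covered pairs, except with probability $2NSe^{-L}$. On the other pairs we use (3). Hence
$$\chi:=\sum_x\bar q(x)\operatorname{He}^2(\tilde P_x,P_x)\le\frac{6BSL}n+8SLZ^2u\le Z^3u .$$
By (8), $H^5\chi\le\varepsilon$.

**Step 2: The policy.** By (T3) and convexity,
$$\operatorname{He}^2(\bar q,\tilde q)\le\frac1n\sum_k\operatorname{He}^2(q_k,\tilde q_k)\le2H^2\chi.$$
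Write $q(s)=\sum_aq(s,a)$. At each state,
$$\sqrt{\bar q(s)}\big(\sqrt{\bar\pi_s}-\sqrt{\pi'_s}\big)=\big(\sqrt{\bar q(s,\cdot)}-\sqrt{\tilde q(s,\cdot)}\big)+\big(\sqrt{\tilde q(s)}-\sqrt{\bar q(s)}\big)\sqrt{\pi'_s}.$$
On the right, the norm of the second term is at most that of the first. Summing the squared norms and then applying (T3), we get
$$\sum_s\bar q(s)\operatorname{He}^2(\bar\pi_s,\pi'_s)\le8H^2\chi,\qquad\operatorname{He}^2(\bar q,q^{\pi'})\le16H^4\chi .\tag{14}$$
Thus $\operatorname{He}(\bar\mu,q^{\pi'})\le(Z+4H^2Z^{3/2})\sqrt u\le\sqrt\theta/2$. This is the second claim.

**Step 3: Linearising the values.** Fix $i$. Let $V$ and $V_k$ be the true value functions of $\bar\pi$ and $\pi_k$ for $c_i$. Put
$$f(s)=\sum_a\pi'(a\mid s)\big(c_i+PV-V\big)(s,a),$$
and regard $f$ as a function of pairs. By (T1), $J_i(\pi')-\langle\bar q,c_i\rangle=\langle q^{\pi'},f\rangle$.

The sum defining $f$ vanishes if $\pi'$ is replaced by $\bar\pi$. Hence $|f(s)|\le H\min\{1,\operatorname{He}(\bar\pi_s,\pi'_s)\}$. Apply (T2)(ii) to $(\bar q,q^{\pi'})$ and to $(\bar q,\tilde q)$. With (14), this gives $\langle q^{\pi'},f\rangle=\langle\tilde q,f\rangle+O(H^5\chi)$.

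Since $\tilde q=q^{\pi',\tilde P}$, (T1) and the Bellman equation for $V_k$ give
$$\langle\tilde q,f\rangle=\langle\tilde q,c_i\rangle-V(s_1)-\langle\tilde q,(\tilde P-P)V\rangle,\qquad\langle\tilde q_k,c_i\rangle=V_k(s_1)+\langle\tilde q_k,(\tilde P-P)V_k\rangle .$$
The average of the $V_k(s_1)$ is $V(s_1)$. Therefore
$$\langle\tilde q,f\rangle=\frac1n\sum_k\langle\tilde q_k,(\tilde P-P)(V_k-V)\rangle .$$
We have $|(\tilde P_x-P_x)(V_k-V)|\le2H\min\{1,\operatorname{He}(\tilde P_x,P_x)\}$. By (T2)(ii) and Cauchy–Schwarz over $k$, replacing $\tilde q_k$ by $q_k$ costs $O(H^3\chi)$. So
$$J_i(\pi')-\langle\bar q,c_i\rangle=\sum_x(\tilde P_x-P_x)\varphi_x+O(\varepsilon),\qquad\varphi_x=\frac1n\sum_kq_k(x)(V_k-V).$$

**Step 4: Concentration.** The functions $\varphi_x$ do not depend on $\tilde P$, and $|\varphi_x|\le H\bar q(x)$. The uncovered pairs have $\bar q$-mass at most $6\theta B$, so they contribute $O(H\theta B)=O(\varepsilon)$.

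The covered pairs contribute a sum of independent centred variables. Their squared ranges total at most
$$4H^2\sum_{x\text{ covered}}\frac{\bar q(x)^2}{n\nu(x)}\le\frac{24H^2B}{n}.$$
By Hoeffding's inequality, this sum is $O(\varepsilon)$ except with probability $2e^{-L}$. A union bound over $i$ completes the proof. ∎

## Appendix F Analysis of LAREX: Proofs of Theorem 2 and Its Corollaries

If $T<Z^{41}$, the baseline is feasible and has regret at most $HZ^{41}\le Z^{42}$. Otherwise, condition on a successful warm-up. Let $\gamma_j$ be the value of $\gamma$ in phase $j$. We show by induction that
$$\pi^{(j)}\text{ is feasible},\qquad\operatorname{He}^2(\nu_j,q^{\pi^{(j)}})\le\theta/4,\qquad\operatorname{Cov}_{\nu_j}(q^\star_{\gamma_j})\le B .\tag{15}$$
For $j=1$, this follows from Proposition 1 and (8). Assume (15) at the start of a phase that fits within the $T$ episodes, and drop the index $j$.

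**Step 1: There are enough samples.** Generate the phase from fresh infinite i.i.d. lists, one per pair. Consider the run of Algorithm 2 and of the conversion on these infinite lists. Propositions 2 and 3 apply to this run, conditionally on the earlier phases.

On a covered pair, (15) gives $q^{\pi^{(j)}}(x)\ge\nu(x)/4$. We also have $n\nu(x)\ge Z^7$. By Chernoff's bound, except with probability $2Ne^{-L}\le\delta/(8T)$, both of the following hold for every covered pair:

- the phase visits it at least $4n\nu(x)$ times;
- the two routines read at most $2n\nu(x)+\lceil n\nu(x)\rceil\le4n\nu(x)$ of its samples.

On this event, the actual run coincides with the run on infinite lists. We intersect the events by a union bound, so we never condition on the visit counts.

**Step 2: Feasibility.** By Proposition 1(c) and (15), $q^\star_\gamma\in\mathcal D$. Proposition 2 gives
$$\frac{\langle\bar q-q^\star_\gamma,c_0\rangle}W+\bar v+\frac\varepsilon{N\ell}\operatorname{Cov}_{\bar\mu}(q^\star_\gamma)\le\frac\gamma4 .\tag{16}$$
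The true occupancy measure $\bar q$ has slack at least $\gamma-\bar v$. By Proposition 1(b),
$$\langle\bar q,c_0\rangle\ge\Phi(\gamma-\bar v)\ge\Phi(0)-\tfrac W2(\bar v-\gamma)_+ .$$
With (7), the first term of (16) is at least $-\max\{\gamma,\bar v\}/2$. Hence $\bar v\le\gamma/4+\max\{\gamma,\bar v\}/2$, which forces $\bar v\le3\gamma/4$. So $\bar q$ has slack at least $\gamma/4=C_1\varepsilon$. By Proposition 3, $\pi^{(j+1)}$ is feasible.

**Step 3: Gap and coverage.** By (16), (7) and Proposition 3,
$$\operatorname{gap}(\pi^{(j+1)})\le W\gamma/2+W\gamma/4+\gamma/4\le W\gamma.$$
Since $\bar v\le\gamma$, the first term of (16) is at least $-\gamma/2$. Hence $\operatorname{Cov}_{\bar\mu}(q^\star_\gamma)\le3C_1N\ell=B/2$. By (1), $\operatorname{Cov}_{\nu_{j+1}}(q^\star_{\gamma_{j+1}})\le B$. Proposition 3 supplies the Hellinger bound, so (15) holds for $j+1$.

There are at most $T$ phases, so the total failure probability is at most $\delta/2+3\delta/8\le\delta$. This proves (a).

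**Step 4: Regret and recommendation.** Phase 1 has regret at most $32n_1\cdot4W\varepsilon_0\le W\sqrt T$. Phase $j+1$ has regret at most $64n_jW\gamma_j=256C_1WH\sqrt{BLn_j}$. Summing this geometric sequence and adding the warm-up proves (b), since $W\le4+9\Lambda$ and $H^2B=6C_1H^3SA\ell$.

The warm-up and phase 1 each last at most $T/4$ episodes, so at least one phase is completed. The last completed phase $j$ satisfies $32(n_1+\dots+n_{j+1})>3T/4$, and hence $n_j\ge T/256$. This proves (c). ∎

**Proof of Corollary 1.** Run LAREX with $T=2^k$ and failure probability $\delta/(2k^2)$, for $k=1,2,\dots$. Stop after the first run that reports $\hat r\le r$, and recommend its $\hat\pi$. With probability at least $1-\delta$, Theorem 2 holds for all runs. Part (c) then gives both correctness and the bound on the stopping time. ∎

**Proof of Corollary 2.** Use an arbitrary policy in place of $\pi^0$. Replace lines 1 and 2 of Algorithm 1 by $\operatorname{Explore}(\mathcal Q,Z^{-28})$. This lasts at most $Z^{31}$ episodes, and (4) again gives (5). The rest of the proof uses only the existence of a policy with slack $\zeta$. If $T<Z^{41}$, both claims are immediate. ∎

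## Appendix G Technical Results

**(T1) Occupancy measures** (Altman, 1999). For a fixed kernel $p$, the occupancy measures form a convex set. Each element $q$ is reproduced by the policy $\pi(a\mid s)\propto q(s,a)$. If a function $V$ on states vanishes after step $H$, telescoping gives
$$\langle q^{\pi,p},pV-V\rangle=-V(s_1),\qquad\text{where }(pV-V)(s,a)=p_{s,a}V-V(s).$$

**(T2) Hellinger distance.** The function $\operatorname{He}^2$ is jointly convex and does not increase under marginalisation. Moreover:

(i) $q'\le2q+2(\sqrt q-\sqrt{q'})^2$ coordinatewise.

(ii) $|\langle q-q',f\rangle|\le2\operatorname{He}(q,q')\sqrt{\langle q,f^2\rangle}+\operatorname{He}^2(q,q')\|f\|_\infty$.

(iii) For probability vectors, $|(p-p')f|\le(\max f-\min f)\operatorname{He}(p,p')$.

Item (i) is $(a+b)^2\le2a^2+2b^2$. Item (ii) follows from $q-q'=2\sqrt q(\sqrt q-\sqrt{q'})-(\sqrt q-\sqrt{q'})^2$ and Cauchy–Schwarz. Item (iii) follows from $\|p-p'\|_1\le2\operatorname{He}(p,p')$.

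**(T3) Perturbation.** If $q=q^{\pi,p}$ and $q'=q^{\pi',p'}$, then
$$\operatorname{He}^2(q,q')\le2H^2\sum_{x=(s,a)}q(x)\big[\operatorname{He}^2(\pi_s,\pi'_s)+\operatorname{He}^2(p_x,p'_x)\big].$$

*Proof.* The probability of a trajectory is a product of $2H$ conditional probabilities. Telescope the difference of the square roots of the two products. In each term, use unprimed factors before the changed position and primed factors after it. The squared Euclidean norm of such a term is the expected $\operatorname{He}^2$ at that position under $(\pi,p)$. The triangle and Cauchy–Schwarz inequalities then bound $\operatorname{He}^2$ between the trajectory laws by $2H$ times the sum above. Marginalise to each of the $H$ steps and add. ∎

**(T4) Concentration.**

(i) The frequency $\hat p$ in $m$ independent Bernoulli$(p)$ trials satisfies $|\sqrt{\hat p}-\sqrt p|\le\sqrt{L/m}$, except with probability $2e^{-L}$. This is Chernoff's bound with $\operatorname{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$.

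(ii) Let $X_k\in[0,R]$ be adapted, with conditional means $\bar X_k$. Each of the inequalities
$$\sum X_k\le2\sum\bar X_k+RL,\qquad\sum\bar X_k\le2\sum X_k+2RL$$
holds for all partial sums, except with probability $e^{-L}$. This follows from Ville's inequality, using $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

(iii) (Freedman, 1975.) Consider $n$ martingale differences bounded by $R$, each with conditional variance at most $v$. Their sum has absolute value at most $\sqrt{2nvL}+RL$, except with probability $2e^{-L}$.

**(T5) Mirror descent.**

(i) Suppose $\mu_{k+1}$ minimises $\langle\mu,G_k\rangle+D(\mu,\mu_k)$ over $\mathcal D$, and $|\eta G_k|\le1$ coordinatewise. Then, for all $q\in\mathcal D$,
$$\sum_k\langle\mu_k-q,G_k\rangle\le D(q,\mu_1)+\sum_{k,x}\eta(x)(\mu_k(x)+\theta)G_k(x)^2.$$

(ii) Suppose $\lambda_1$ is uniform on $d+1$ points, $\lambda_{k+1}\propto\lambda_ke^{\eta'y_k}$, and $|\eta'y_k|\le1$. Then
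$$\max_i\sum_ky_k(i)-\sum_k\langle\lambda_k,y_k\rangle\le\frac{\log(d+1)}{\eta'}+\eta'\sum_{k,i}\lambda_k(i)y_k(i)^2.$$

*Proof.* For (i), first-order optimality gives
$$\langle\mu_k-q,G_k\rangle\le D(q,\mu_k)-D(q,\mu_{k+1})+\big[\langle\mu_k-\mu_{k+1},G_k\rangle-D(\mu_{k+1},\mu_k)\big].$$
Maximising the bracket over all $\mu_{k+1}>-\theta$ gives $\sum_x(\mu_k+\theta)(e^{-\eta G_k}-1+\eta G_k)/\eta$. Now use $e^z\le1+z+z^2$ for $|z|\le1$ and sum over $k$. For (ii), apply the same inequality to the increments of $\log\sum_i\exp\big(\eta'\sum_{l\le k}y_l(i)\big)$. ∎
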